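# Replicable Linear Span: Optimal Sample Complexity and a Cubic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear span problem, a learner samples vectors from an unknown distribution on $\mathbb F^d$. It must return a subspace of their span that carries all but an $\varepsilon$ fraction of the distribution. It is $\rho$-replicable if two runs on independent samples, with shared randomness, return the same subspace with probability at least $1-\rho$. The known algorithm uses $O(d^6\log(1/\rho)/(\varepsilon^2\rho^2))$ samples. We show that the sample complexity is $\Theta(d^2/(\varepsilon\rho^2))$ over every finite or countable field. Our optimal algorithm takes exponential time, and we prove a barrier to making it efficient. Under the low-noise LPN assumption, the optimal exponent of $d$ is three for polynomial-time algorithms that use arbitrary coordinate-free linear algebra together with random hashing.

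## 1 Introduction

Finding the subspace on which data lie is a basic step in solving linear equations and in learning parities and subspaces. We receive independent samples $x_1,\dots,x_n$ from a distribution $D$ on $\mathbb F^d$, and we want a subspace $V$ with

$$V\subseteq \mathrm{span}(x_1,\dots,x_n),\qquad D(V)\ge 1-\varepsilon. \tag{1}$$

Versions of the problem differ in the stability they require of $V$. If none is required, the span of $O(d/\varepsilon)$ samples is a solution. That answer changes from one sample to the next, because it includes every rare direction that happens to be observed.

One requirement is differential privacy. Kaplan et al. (2025) gave an efficient private algorithm whose dependence on $d$ is quadratic up to logarithms. Moran and Yan (2026) obtained a nearly linear dependence for privately learning subspaces.

The requirement we study is replicability, introduced by Impagliazzo et al. (2022). Noivirt, Sorrell and Tsfadia (2026) solved the replicable span problem in polynomial time with $O(d^6\log(1/\rho)/(\varepsilon^2\rho^2))$ samples. This gave the first efficient replicable learner for parities over arbitrary distributions.

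Replicable learners can also be obtained from private ones (Bun et al., 2023). This conversion is inefficient, and it squares the sample size and adds logarithms. From a private learner with $d/\varepsilon$ samples it gives $\widetilde O(d^2/(\varepsilon^2\rho^2))$.

Lower bounds are known for related tasks. Hopkins et al. (2024) connected replicability to isoperimetry and proved nearly quadratic bounds for testing many coins. Larsen et al. (2026) proved a bound close to $(\log|\mathcal H|)^{3/2}$ for realizable learning of a particular finite class $\mathcal H$. To our knowledge, the sample complexity of the span problem has remained open, with or without a limit on computation.

In this paper we show that it equals $\Theta(d^2/(\varepsilon\rho^2))$, with no logarithmic factors and no dependence on the field (Theorems 1 and 2). We then consider *coordinate-free* algorithms. These see every linear relation among the samples, but they see the actual coordinates of a subspace only through a shared random hash. The class contains the algorithm of Noivirt et al. and both of ours. Over $\mathbb F_2$, efficient algorithms in this class need nearly $d^3/(\varepsilon\rho^2)$ samples (Theorem 3), and this exponent is tight. The bound is unconditional when the algorithm hashes and outputs only spans of sample points. Otherwise it assumes the hardness of learning parity with noise (LPN).

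We conjecture that the cubic bound holds for all polynomial-time algorithms. We do not prove this.

## 2 Preliminaries

The field $\mathbb F$ is finite or countable. Throughout, $0<\varepsilon\le 1/64$ and $0<\rho\le1/100$. An *$(\varepsilon,\rho)$-span algorithm* $\mathcal A$ with $n$ samples satisfies two conditions for every $D$:

- Condition (1) holds with probability at least $9/10$.
- $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$, where $S,S'\sim D^n$ and the shared randomness $r$ are independent.

For a sequence $S$ and a subspace $V$, let $c(V)$ and $\mathrm{out}(V)$ count the points of $S$ inside and outside $V$. A *flat* is a subspace spanned by points of $S$. The sequence with its $i$-th point deleted is $S_{-i}$. Unmarked norms are Euclidean, and $h(t)=\min\{1,\max\{0,t\}\}$.

We use four standard facts.

**1:** $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|$. The square of the right side is subadditive over product distributions, and it does not increase when a map is applied to both distributions.

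**2:** Let $R(V)$ be independent standard exponential variables. Then $\arg\min_V R(V)/P(V)$ has law $P$. The minimizers for $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$ (see Angel and Spinka, 2019).

**3:** If $u$ maps sequences to a bounded subset of $\ell_2$, then
$$\mathbb E\|u_S-u_{S'}\|^2\le2\sum_i\mathbb E\|u_S-u_{S_{-i}}\|^2.$$
This is the Efron–Stein inequality summed over coordinates (Boucheron et al., 2013).

**4:** Let $g:\mathbb R^N\to[0,1]$ be Lipschitz, and let $\theta,\theta'$ be independent standard Gaussian vectors. Then
$$I(\mathbb Eg)\le\mathbb E I(g)+\mathbb E\|\nabla g\|,\qquad \mathbb E|g(\theta)-g(\theta')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla g\|.$$
These inequalities are due to Bobkov (1997) and to Maurey and Pisier (Pisier, 1986). The Gaussian isoperimetric function $I$ satisfies $I(0)=I(1)=0$, $I\le 0.4$, and $I(p)=\Omega(p\sqrt{\ln(1/p)})$ for $p\le1/2$.

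We measure how robustly a sample spans a subspace by its principal partition, also called its Harder–Narasimhan filtration (see Fujishige, 2009). The construction is classical, and we prove the properties we need.

Fix $S$ and a subspace $V$ of dimension $k$. For $\lambda\ge0$ and subspaces $U\subseteq V$, put
$$F_\lambda(U)=c(U)-\lambda\dim U.$$
This function is supermodular: $F_\lambda(U+W)+F_\lambda(U\cap W)\ge F_\lambda(U)+F_\lambda(W)$. It therefore has a smallest maximizer $V_\lambda$.

These subspaces decrease with $\lambda$. Indeed, for $\lambda<\mu$, supermodularity gives $F_\lambda(V_\lambda\cap V_\mu)\ge F_\lambda(V_\mu)$. The same inequality then holds for $F_\mu$, so $V_\mu\subseteq V_\lambda$.

The convex piecewise linear function $\lambda\mapsto\max F_\lambda$ has right derivative $-\dim V_\lambda$. Hence there are numbers $s_1\ge\dots\ge s_k\ge0$, the *slopes* of $V$, with
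$$\dim V_\lambda=\#\{j:s_j>\lambda\}.$$
The subspace $V_0$ is the span of the sample points in $V$. So $V$ is a flat exactly when all its slopes are positive. For a slope $\sigma>0$, let $V_{\sigma-}$ be the value of $V_\lambda$ just below $\sigma$. The points in $V_{\sigma-}\setminus V_\sigma$ have *level* $\sigma$ in $V$. Every nonzero sample point in $V$ has a level.

**Lemma 1.**

(a) If a slope $\sigma>0$ has multiplicity $b$, exactly $\sigma b$ points have level $\sigma$. Every subspace of codimension $t$ in $V_{\sigma-}$ misses at least $\sigma t$ of the points in $V_{\sigma-}$.

(b) Let $U=V_\lambda$. The slopes of $U$ are the slopes of $V$ above $\lambda$. The remaining ones are the slopes of $V/U$ with respect to the images of the points outside $U$.

(c) $\Delta(\lambda):=\max F_\lambda-F_\lambda(V)=\sum_j(\lambda-s_j)_+$.

(d) Delete a point $x$ of level $\sigma$, and mark the new quantities by primes. Then $0\le\Delta'-\Delta\le1$. For $\lambda<\sigma-1$ we have $\Delta'(\lambda)=\Delta(\lambda)$ and $V'_\lambda=V_\lambda$. The set of $\lambda$ with $V'_\lambda\neq V_\lambda$ has length at most $1$.

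*Proof.* Part (a) holds because $V_{\sigma-}$ and $V_\sigma$ both maximize $F_\sigma$. For (b), nesting gives $U_\mu=V_\mu$ when $\mu\ge\lambda$, and $(V/U)_\mu=V_\mu/U$ when $\mu\le\lambda$. In (c), both sides vanish at $0$ and have the same right derivative.

For (d), the first claim follows from
$$\Delta'(\lambda)=\max_U\big(F_\lambda(U)-F_\lambda(V)+\mathbf 1[x\notin U]\big).$$
Let $\lambda<\sigma-1$, $x\notin U$ and $W=V_{\sigma-}$. By (a),
$$F_\lambda(U+W)-F_\lambda(U)\ge F_\lambda(W)-F_\lambda(U\cap W)\ge\sigma-\lambda>1.$$
So all maximizers of $F_\lambda$ and of $F'_\lambda$ contain $x$, which gives the second claim.

Finally, for every $\lambda$ we have $F'_\lambda(V_\lambda)\ge F'_\lambda(V_\lambda+V'_\lambda)$. By supermodularity, $V_\lambda\cap V'_\lambda$ maximizes $F'_\lambda$, so $V'_\lambda\subseteq V_\lambda$. By (a), $\int_0^\infty\dim V_\lambda\,d\lambda=\sum_js_j$ is the number of nonzero points in $V$. It drops by exactly $1$, which gives the last claim. ∎

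Our computational model is analogous to the generic group model of Shoup (1997). A *coordinate-free* algorithm receives the space of linear relations $\{a\in\mathbb F^n:\sum_i a_ix_i=0\}$. Its shared randomness consists of ordinary coins and a function $R$ that assigns independent, identically distributed values to the subspaces of $\mathbb F^d$.

The algorithm specifies a subspace as the span of any linear combinations of sample points. It may adaptively query $R$ at subspaces specified in this way, and it specifies its output in the same way. Its *list* $\mathcal L$ is the set of subspaces that it queries or outputs, and $Q$ is an upper bound on $|\mathcal L|$. It is *flat-only* if every member of $\mathcal L$ is a flat. For polynomial-time algorithms, each value of $R$ has polynomially many bits. The algorithm of Noivirt et al. is flat-only with $Q=1$.

The assumption $\mathrm{LPN}(\eta)$, for $\eta=\eta(d)\le1/2$, is the following. Let $A$ be a uniform binary matrix with $\lceil d/2\rceil$ columns and polynomially many rows. Let $s$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ entries. Then polynomial-size circuits distinguish $(A,As+e)$ from uniform only with negligible advantage. This assumption has been used with $\eta$ of order $d^{-1/2}$ (Alekhnovich, 2003) and of order $\log^2d/d$ (Brakerski et al., 2019).

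## 3 Main Results

We begin with the optimal algorithm. Following Ghazi et al. (2021) and Bun et al. (2023), we build a distribution over outputs that barely depends on the sample, and we draw from it by Fact 2.

The difficulty is that the candidate subspaces themselves depend on the sample. If deleting a few points lowers the rank of a flat, another run may never see that flat. Such flats have small slopes, so we penalize small slopes. For $\tau>0$, define

$$w_\tau(V)=e^{-\tau\,\mathrm{out}(V)}\prod_j(1-e^{-\tau s_j})=e^{-\tau n_0}\prod_j(e^{\tau s_j}-1). \tag{2}$$

Here the $s_j$ are the slopes of $V$, and $n_0=\mathrm{out}(V)+\sum_js_j$ is the number of nonzero sample points. Only flats have positive weight.

**Algorithm 1.**

1. Set $M=\varepsilon n/2$ and $\tau=4d/M$.
2. For every flat $V$, compute $\alpha_S(V)=w_\tau(V)^2\,(1-\mathrm{out}(V)/M)_+$.
3. Set $P_S(V)=\alpha_S(V)^2/\|\alpha_S\|^2$.
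4. Return $\arg\min_V R(V)/P_S(V)$, where the $R(V)$ are shared exponential variables.

There can be about $\binom nd$ flats. The main observation is that, under these weights, they behave like a family of size $2^d$. The proof uses a coupon-collector argument for sampling a basis, as in Karger (1998).

**Lemma 2.** For every finite $S$ and every $\tau>0$,
$$\sum_Vw_\tau(V)\le1\qquad\text{and}\qquad\max_Vw_\tau(V)\ge2^{-d}.$$

*Proof.* Give each point an independent exponential clock of rate $1$. Let $A$ be the set of points whose clocks ring by time $\tau$. For the first claim it suffices to show that $\Pr[\mathrm{span}(A)=V]\ge w_\tau(V)$ for every flat $V$.

No point outside $V$ rings with probability $e^{-\tau\,\mathrm{out}(V)}$. Now take a slope $\sigma$ of multiplicity $b$. Start from $V_\sigma$ and add the points of level $\sigma$ as they ring. While the current span has codimension $t$ in $V_{\sigma-}$, it grows at rate at least $\sigma t$, by Lemma 1(a).

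The time to reach $V_{\sigma-}$ is therefore dominated by a sum of independent exponentials of rates $\sigma,2\sigma,\dots,b\sigma$. This sum has the law of the maximum of $b$ independent exponentials of rate $\sigma$. It is at most $\tau$ with probability $(1-e^{-\tau\sigma})^b$. These events involve disjoint sets of clocks, and together they imply $\mathrm{span}(A)=V$.

For the second claim, put $E=\mathbb F^d$, $\lambda=(\ln2)/\tau$ and $U=E_\lambda$. All slopes of $U$ exceed $\lambda$. Also $F_\lambda(U)\ge F_\lambda(E)$ gives $\mathrm{out}(U)\le\lambda(d-\dim U)$. Hence $w_\tau(U)\ge2^{-(d-\dim U)}2^{-\dim U}$. ∎

**Lemma 3.** Let $Z=\sum_Vw_\tau(V)^4$, and draw $V$ with probability $w_\tau(V)^4/Z$. Then
$$\mathbb E\,\mathrm{out}(V)\le d/\tau,\qquad \mathbb E\sum_j1/s_j\le25\,\tau d.$$

*Proof.* We have $w_\tau(V)e^{\tau\,\mathrm{out}(V)}\le1$. By Lemma 2, $\mathbb Ee^{3\tau\,\mathrm{out}(V)}\le1/Z\le16^d$. Jensen's inequality gives the first bound.

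For $0<a\le1$, let $N_a=\#\{j:\tau s_j\le a\}$, and condition on $U=V_{a/\tau}$. By (2) and Lemma 1(b),
$$\frac{w_\tau(V)}{w_\tau(U)}=\prod_{\tau s_j\le a}(e^{\tau s_j}-1),$$
and this product runs over the slopes of $V/U$. One of the possible values of $V$ is $U$ itself, so the conditional normalizing constant is at least $w_\tau(U)^4$.

For $0<t\le a$ we have $e\,(e^t-1)^4\le24a^3t\le e^{24a^3t}-1$. Therefore
$$\mathbb E[e^{N_a}\mid U]\le\sum_{V:\,V_{a/\tau}=U}\ \prod_{\tau s_j\le a}\big(e^{24a^3\tau s_j}-1\big)\le e^{24a^3\tau\,\mathrm{out}(U)}.$$
The last step is Lemma 2 in $\mathbb F^d/U$, with parameter $24a^3\tau$ and the second form of (2).

Since $\mathrm{out}(U)\le\mathrm{out}(V)+d/\tau$, Jensen's inequality and the first bound give $\mathbb EN_a\le48a^3d$. Finally,
$$\mathbb E\sum_j\frac1{\tau s_j}\le d+\int_0^1\frac{\mathbb EN_a}{a^2}\,da\le25d. \qquad ∎$$

**Theorem 1.** For $n\ge2^{17}d^2/(\varepsilon\rho^2)$, Algorithm 1 is an $(\varepsilon,\rho)$-span algorithm. On every input it returns a flat that misses at most $\varepsilon n/2$ sample points.

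*Proof.* We keep $M$ and $\tau\le1/2$ fixed when deleting points. Lemma 3 gives $\mathbb E\,\mathrm{out}(V)\le M/4$. By Jensen's inequality, $\|\alpha_S\|^2\ge(3/4)^2Z\ge Z/2$ for every finite $S$. So the algorithm is well defined, and the last assertion follows from Step 2.

We next bound the effect of deleting $x_i$ on $\alpha_S(V)$. There is no effect if $x_i=0$ or if $V$ is not a flat of $S$. Otherwise write $w=w_\tau(V)$, and let $w'$ be its value after the deletion.

If $x_i\notin V$, the slopes stay the same and $\mathrm{out}(V)$ drops by one. The change in $\alpha_S(V)$ is at most $w^2(e^{2\tau}-1+1/M)\le4\tau w^2$.

Suppose that $x_i$ has level $\sigma$ in $V$. Then $\mathrm{out}(V)$ stays the same. The function $\phi(s)=\ln(1-e^{-\tau s})$ is concave and satisfies
$$\phi'(s)\le 1/s,\qquad -\phi(s)=\int_0^\infty|\phi''(\lambda)|(\lambda-s)_+\,d\lambda.$$
By Lemma 1(c) and (d),
$$\ln\frac w{w'}=\int_0^\infty|\phi''(\lambda)|\,(\Delta'(\lambda)-\Delta(\lambda))\,d\lambda\in[0,\infty].$$
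For $\sigma>3$, the integral is at most $\phi'(\sigma-1)\le1/(\sigma-1)$. So the change in $\alpha_S(V)$ is at most $2w^2/(\sigma-1)\le3w^2/\sigma$. For $\sigma\le3$, the bound $3w^2/\sigma$ holds because $0\le w'\le w$.

By Lemma 1(a), the sum of $1/\sigma^2$ over the nonzero points in $V$ equals $\sum_j1/s_j$. Lemma 3 now gives
$$\sum_i\|\alpha_S-\alpha_{S_{-i}}\|^2\le\sum_Vw_\tau(V)^4\Big(16\tau^2\,\mathrm{out}(V)+9\sum_j\frac1{s_j}\Big)\le241\,\tau dZ.$$

Put $u_S=\alpha_S/\|\alpha_S\|=\sqrt{P_S}$. Since $\|u_S-u_{S_{-i}}\|\le2\|\alpha_S-\alpha_{S_{-i}}\|/\|\alpha_S\|$, we get $\sum_i\|u_S-u_{S_{-i}}\|^2\le2000\,\tau d$. By Facts 1–3, two runs disagree with probability at most
$$2\sqrt{4000\,\tau d}=\sqrt{128000\,d^2/(\varepsilon n)}\le\rho.$$

It remains to check (1). The output $V$ on $S$ is independent of $S'$. If $D(V)<1-\varepsilon$, then $V$ misses at most $\varepsilon n/2$ points of $S'$ with probability at most $e^{-\varepsilon n/8}$, by the Chernoff bound. But it always misses that few when the two runs agree. Hence $\Pr[D(V)<1-\varepsilon]\le\rho+e^{-\varepsilon n/8}\le1/10$. ∎

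Subspaces of $\mathbb F^d$ have VC dimension $d$. So confidence $1-\delta$ in (1) costs only an additive $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples.

The reductions of Kaplan et al. and Noivirt et al. give the same bound for two learning problems over $\mathbb F$. To learn a linear function, apply the algorithm to the labelled vectors in $\mathbb F^{d+1}$ and return a canonical solution of the resulting equations. To learn a subspace, replace the negative examples by $0$.

We turn to lower bounds. Both use the connection between replicability and surface area found by Hopkins et al. (2024), in the following form.

Let $D_\theta$, for $\theta\in\mathbb R^N$, be distributions on a fixed finite set, and suppose that $\theta\mapsto\sqrt{D_\theta}$ is $L$-Lipschitz. For fixed shared randomness $r$, put
$$f_V(\theta)=\Pr_{S\sim D_\theta^n}[\mathcal A(S;r)=V],\qquad g_V=h(4f_V-2).$$
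At each $\theta$, at most one $g_V$ is positive. Call $V$ *canonical* at $\theta$ if $f_V(\theta)\ge3/4$, which means $g_V(\theta)=1$.

**Lemma 4.** Let $\mathcal A$ be $\rho$-replicable and let $\theta$ be standard Gaussian. A canonical output exists with probability at least $1-4\rho$ over $(r,\theta)$, and
$$\mathbb E_{r,\theta}\sum_V\|\nabla g_V(\theta)\|\le16\rho L\sqrt n.$$

*Proof.* If there is no canonical output, two runs disagree with probability $1-\sum_Vf_V^2\ge1/4$. So this happens with probability at most $4\rho$.

By Fact 1, each $g_V$ is $4L\sqrt n$-Lipschitz. Its gradient vanishes almost everywhere outside $\{1/2<f_V<3/4\}$. These sets are disjoint, and on them there is no canonical output. ∎

**Theorem 2.** There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$, every $(\varepsilon,\rho)$-span algorithm on $\mathbb F^d$ uses $n\ge c_0d^2/(\varepsilon\rho^2)$ samples.

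*Proof.* Let $D_\theta$ give mass $32\varepsilon h(\theta_j)^2/d$ to the standard basis vector $e_j$, for $j=1,\dots,d$, and the remaining mass to $0$. The map $v\mapsto(v,\sqrt{1-\|v\|^2})$ is $\sqrt2$-Lipschitz on $\|v\|^2\le1/2$. So we may take $L=8\sqrt{\varepsilon/d}$.

Call $(r,\theta)$ *good* if the following hold:

- At least $d/8$ coordinates satisfy $\theta_j\ge1$.
- A canonical output $V$ exists.
- $D_\theta(V)\ge1-\varepsilon$ and $V\subseteq\mathrm{span}\{e_j:\theta_j>0\}$.

The first condition fails with probability $e^{-\Omega(d)}$, because $\Pr[\theta_j\ge1]>0.15$. If the second holds and the third fails, the algorithm errs with conditional probability at least $3/4$. This therefore has probability at most $2/15$. For large $d$, a pair is good with probability at least $3/4$.

For a good pair, $V$ omits at most $d/32$ of the vectors $e_j$ with $\theta_j\ge1$. So it contains at least $d/16$ basis vectors, and $\theta_j>0$ for each of them. Hence, for fixed $r$ and $V$, the good $\theta$ with canonical output $V$ have Gaussian measure at most $2^{-d/16}$.

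Put $p_V=\mathbb E_\theta g_V$, and call $V$ *small* if $p_V\le2^{-d/32}$. At most $2^{d/32}$ subspaces are not small. Together they account for good $\theta$ of measure at most $2^{-d/32}$. Thus $\mathbb E_r\sum_{V\text{ small}}p_V\ge1/2$.

Apply Bobkov's inequality to each small $V$, sum, and average over $r$. Since $\sum_VI(g_V)\le0.4$ pointwise, Lemma 4 gives
$$\Omega(\sqrt d)\le0.4+128\rho\sqrt{\varepsilon n/d}.$$
For large $d$ this proves the theorem. ∎

Algorithm 1 may hash exponentially many flats. To show that short lists require more samples, we use coordinates whose frequencies rise gradually from zero. A useful subspace must separate the coordinates it keeps from those it drops. Coordinates near the separation are almost exchangeable, so two runs are unlikely even to hash a common subspace. That symmetry makes rounding expensive was shown for tilings of Euclidean space by Braverman and Minzer (2021).

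**Theorem 3.** Let $\mathcal A$ be a coordinate-free $(\varepsilon,\rho)$-span algorithm on $\mathbb F_2^d$, where $d$ is sufficiently large.

(a) If $\mathcal A$ is flat-only with list size at most $Q$, then, whatever its running time,
$$n=\Omega\!\left(\frac{d^3}{\varepsilon\rho^2\,\ln(d/\rho)\,\ln^2(Qd)}\right).$$

(b) Assume $\mathrm{LPN}(\eta)$. If the sample size and running time of $\mathcal A$ are polynomial in $d$, then
$$n=\Omega\!\left(\frac{d^2}{\eta\,\varepsilon\rho^2\ln^2d}\right),$$
with a constant depending on the degree of the polynomial. For $\eta=\ln^2d/d$, this is $\Omega(d^3/(\varepsilon\rho^2\ln^4d))$.

*Proof.* Put $N=\lfloor d/2\rfloor$ and $m=\lceil10\ln(Qd)\rceil$. In case (a), put $\eta=100\ln(d/\rho)/d$. In that case we may assume $m\le\sqrt d$ and $\eta\le1/2$, since otherwise Theorem 2 gives the claim. We may also assume $\varepsilon n\le d^3/\rho^2$. In case (b), $m=O(\ln d)$. All $o(1)$ terms refer to $d\to\infty$.

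*The distributions.* For $\theta\in\mathbb R^N$ and $1\le j\le N$, let
$$y_j=\frac j{4m}+\theta_j,\qquad q_j=\eta\,h\!\left(\frac{12m\,y_j}N-1\right)^2.$$
A draw from $D_\theta$ is $0$ with probability $1-4\varepsilon$, and otherwise it is *active*. An active draw has independent coordinates. Coordinate $j\le N$ is Bernoulli$(q_j)$, and the last $d-N$ coordinates are uniform. Let $H$ be the span of the last $d-N$ basis vectors.

Each $\sqrt{q_j}$ is $(12m\sqrt\eta/N)$-Lipschitz in $\theta_j$. By Fact 1 we may take
$$L^2=4\varepsilon\cdot2\cdot(12m\sqrt\eta/N)^2=1152\,\varepsilon\eta m^2/N^2.$$
Both parts follow once we show that $\rho L\sqrt n>1/100$. Suppose the contrary.

*The two lists must meet.* Draw independent standard Gaussian vectors $\theta,\theta'$. Run $\mathcal A$ on $S\sim D_\theta^n$ and on $S'\sim D_{\theta'}^n$ with the same shared randomness. Lemma 4 and the second inequality of Fact 4 give
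$$\mathbb E\sum_V|g_V(\theta)-g_V(\theta')|\le0.21.$$
The sum equals $2$ when both canonical outputs exist and differ. So they exist and coincide with probability at least $1-8\rho-0.105\ge0.8$.

The zero subspace violates (1). Hence the runs output the same nonzero subspace with probability at least $0.8\cdot(3/4)^2-0.1>1/3$. In particular, their lists $\mathcal L$ and $\mathcal L'$ share a nonzero subspace with probability greater than $1/3$.

Count $R(\{0\})$ among the ordinary coins, and give the second run an independent copy of the rest of $R$. This does not change the probability that the lists share a nonzero subspace. Indeed, until the second run first specifies a nonzero member of $\mathcal L$, its new queries receive fresh values in both experiments.

From now on we use this second experiment. Given the coins, $\mathcal L$ and $\mathcal L'$ are independent and identically distributed. We will show that they share a nonzero subspace with probability $o(1)$.

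We repeatedly use the following symmetry. An invertible linear map $T$ preserves the relations among the samples, and $R\circ T$ has the same law as $R$. So the list on $TS$ has the same law as the image under $T$ of the list on $S$.

Call $\theta$ *typical* if $|4m\theta_j|\le N/6$ for all $j$. This has probability $1-o(1)$. For typical $\theta$, we have $q_j=0$ when $j\le N/6$, and $q_j=\eta$ when $j>5N/6$.

A *window* is a set of $2m$ consecutive indices in $\{1,\dots,N\}$. Let $J(U)$ be the set of coordinates $j\le N$ that do not vanish identically on $U$. Call $U$ *balanced* if $|J(U)\cap W|=m$ for some window $W$. Call it *thin* if $|J(U)\cap W|<m$ for every window $W$.

For typical $\theta$ and $U\in\mathcal L$, the first window is disjoint from $J(U)$. Sliding a window by one position changes the count by at most one. So every member of $\mathcal L$ is balanced or thin.

*Balanced subspaces are not shared.* Fix the coins and a window $W$. For $K\subseteq W$ with $|K|=m$, let $p_K$ be the probability that some $U\in\mathcal L$ has $J(U)\cap W=K$. Then $\sum_Kp_K\le Q$.

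Consider a reference experiment in which the means of the Gaussian variables $y_j$, for $j\in W$, are replaced by their average. The law of the sample is then invariant under permutations of $W$. By symmetry, each of these events has reference probability at most $Q/\binom{2m}m\le Q2^{-m}$.

Each mean moved by at most $1/4$. So the density of the true law with respect to the reference law has second moment at most $e^{2m/16}$. By Cauchy–Schwarz,
$$p_K\le\big(Q2^{-m}e^{m/8}\big)^{1/2}\le\sqrt Q\,(0.76)^m.$$
Summing $\sum_Kp_K^2$ over all windows, the lists share a balanced subspace with probability at most $NQ^{3/2}(0.76)^m=o(1)$.

*Shared subspaces contain $H$.* The law of the sample is invariant under the group of invertible maps that preserve $H$ and act as the identity on $\mathbb F_2^d/H$. Let $U\ne\{0\}$ with $U\not\supseteq H$. We claim that its orbit has at least $2^{\dim H}-1$ members.

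If $U\cap H\neq\{0\}$, this intersection can be moved to any subspace of $H$ of the same dimension. If $U\cap H=\{0\}$, a nonzero $u\in U$ can be moved to any point of $u+H$, and each member of the orbit contains at most one such point. This proves the claim.

Given the coins, it follows that $\Pr[U\in\mathcal L]\le Q/(2^{\dim H}-1)$. Consequently,
$$\Pr[\text{the lists share a nonzero }U\not\supseteq H]\le\frac{Q^2}{2^{\dim H}-1}=o(1). \tag{3}$$

*Thin subspaces in case (a).* By (3), it suffices to rule out thin flats that contain $H$. Such a flat $U$ requires at least $\dim H\ge N$ active points whose first $N$ coordinates are supported in $J(U)$.

Fix a typical $\theta$ and a set $J$ that meets every window in fewer than $m$ indices. At least $N/12-m\ge N/13$ indices above $5N/6$ lie outside $J$. So the expected number of active points whose first $N$ coordinates are supported in $J$ is at most
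$$4\varepsilon n\,e^{-\eta N/13}\le4\varepsilon n(\rho/d)^{3.5}\le1/4.$$
There are at least $N$ such points with probability at most $4^{-N}$. A union bound over $J$ gives $2^{-N}=o(1)$.

*Thin subspaces in case (b).* Let $W^*$ be the last window, and let $H^+=H+\mathrm{span}\{e_j:j\in W^*\}$. No thin subspace contains $H^+$. It therefore suffices to bound the probability of the event $B$ that the lists share a nonzero $U\not\supseteq H^+$.

In a modified experiment, make the coordinates in $W^*$ of every active point uniform. The proof of (3) then applies to $H^+$ and gives $\Pr[B]=o(1)$.

We compare the two experiments using LPN. Take a matrix $A$ with $2n$ rows and label vectors $v^{(j)}$ for $j\in W^*$. The labels are either independent and uniform, or of the form $As^{(j)}+e^{(j)}$ with independent secrets and noise. A hybrid argument over $j$ shows that the two cases are indistinguishable.

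Generate $\theta$, $\theta'$ and the $2n$ sample points as before, with one change. If point $i$ is active, use row $i$ of $A$ as its last $d-N$ coordinates, and use $v_i^{(j)}$ as its coordinate $j\in W^*$.

Uniform labels give the modified experiment. For typical $\theta,\theta'$, LPN labels give the original experiment with both samples transformed by
$$T(z,x)=\Big(z+\sum_{j\in W^*}\langle s^{(j)},x\rangle e_j,\ x\Big),\qquad z\in\mathbb F_2^N,\ x\in\mathbb F_2^{d-N}.$$
This map is invertible and preserves $H^+$, so it does not change the probability of $B$.

A polynomial-size circuit can simulate both runs with negligible sampling error, generating hash values as they are requested. It can test $B$ by Gaussian elimination. Hence $\Pr[B]=o(1)$ in the original experiment as well.

In both cases the lists share a nonzero subspace with probability $o(1)$. This contradicts the lower bound of $1/3$. ∎

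Finally, we check that the exponent in Theorem 3 cannot be raised. The argument applies Efron–Stein to the weights along a chain of subspaces, as Noivirt et al. do for the partition of Kaplan et al.

**Proposition 1.** There is a polynomial-time flat-only $(\varepsilon,\rho)$-span algorithm on $\mathbb F_2^d$ with $Q=d+1$ and $n=O(d^3/(\varepsilon\rho^2))$.

*Proof.* Put $E=\mathbb F_2^d$ and $\Lambda=\varepsilon n/(2d)\ge1$. Let $P_S$ be the law of $E_\lambda$ for $\lambda$ uniform in $[0,\Lambda]$, and draw from it by Fact 2. It has at most $d+1$ atoms, and each is a flat that misses at most $\Lambda d=\varepsilon n/2$ points. The chain is computed in polynomial time by minimizing the submodular functions $A\mapsto\lambda\,\mathrm{rank}(A)-|A|$ on subsets of the sample (Fujishige, 2009). Rounding the exponential variables to polynomially many bits has negligible effect.

By Lemma 1(d), deleting a point changes $P_S$ by at most $2/\Lambda$ in $\ell_1$, and only if its level is at most $\Lambda+1$. By Lemma 1(a), at most $2\Lambda d$ points have such a level. Fact 3 gives $\mathbb E\|P_S-P_{S'}\|^2\le16d/\Lambda$.

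The difference $P_S-P_{S'}$ has at most $4d$ nonzero entries. So two runs disagree with probability at most
$$\mathbb E\|P_S-P_{S'}\|_1\le\sqrt{128\,d^3/(\varepsilon n)}.$$
Condition (1) follows as in Theorem 1. ∎

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 1997.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan and D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT, 2019.
- M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using permutation-symmetric bodies. CCC, 2021.
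- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.
- B. Ghazi, R. Kumar and P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. STOC, 2025. arXiv:2411.03087.
- D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.
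- K. G. Larsen, M. E. Mathiasen, C. Pabbaraju and C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
- S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- M. Noivirt, J. Sorrell and E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
- V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.
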